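# Sharp Complexity of INTHOP: Tighter Interval Hessian Bounds Give a Slower Method in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The INTHOP method of Kumar et al. shifts the Hessian by an eigenvalue bound that is valid on a box, and reuses the shifted matrix until the iterate leaves the box. Their experiments favor accurate bounds. We ask how the accuracy of the bound affects the worst-case number of iterations needed to reach gradient norm $\epsilon$, and we answer this for exact interval Hessians. With the exact minimum eigenvalue, the Gerschgorin bound, the E-matrix bound, or any bound in between, the complexity is $\Theta(\epsilon^{-3})$ already in two variables. This is a full power of $\epsilon$ worse than steepest descent. With the Mori–Kokame bound, which is never tighter than the E-matrix bound, the complexity is $\Theta(\epsilon^{-2})$. The cause is a structural property of interval Hessians: their width matrices cannot be nearly bipartite. This forces a slack in the Mori–Kokame bound, and we determine its sharp order. We also show that lowering a tight bound by a fraction $\tau$ of the spectral radius of the width matrix gives complexity $\Theta(\epsilon^{-2}/(\tau+\epsilon))$.

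## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is bounded below, may be nonconvex, and has Lipschitz continuous gradient and Hessian. We measure a method by the number of iterations it needs to find a point with $\|\nabla f(x)\|<\epsilon$. Steepest descent needs $\mathcal O(\epsilon^{-2})$ iterations. Cubic regularization needs $\mathcal O(\epsilon^{-3/2})$ [15], which is optimal for pointwise oracles in high dimension [4].

Three families of second-order methods are relevant here. The first adds a multiple of the identity to a freshly computed Hessian, following Goldfeld, Quandt and Trotter [10]. Ueda and Yamashita [18] proved an $\mathcal O(\epsilon^{-2})$ bound for a line-search version. Cartis, Gould and Toint [5, 6] constructed examples on which Newton's method is as slow as steepest descent.

The second family reuses each Hessian for several iterations [9]. The best possible trade-off between gradient and Hessian evaluations is studied in [1, 19]. The lower bounds in [19] concern what an optimal algorithm can achieve, and they do not show that reuse can be harmful.

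The third is INTHOP [13]. It takes its shift from the $\alpha$BB method of global optimization [2, 3], which bounds the smallest eigenvalue of an interval Hessian over a box. The shifted Hessian is kept while the iterates stay in that box. Kumar et al. compare three eigenvalue bounds and conclude that an accurate estimate is important. They give no iteration bound. Moreover, their convergence proof treats the extra regularization term as a fixed constant, whereas their implementation makes it proportional to the gradient norm.

In the $\alpha$BB literature, eigenvalue bounds are compared by tightness and cost [17]. *We ask whether a tighter bound also gives a better local method, and we find that in the worst case it can give a strictly worse one.* We take the extra regularization proportional to $\|\nabla f\|^\gamma$ with $0<\gamma\le1$, where $\gamma=1$ is the choice implemented in [13]. For every fixed $n\ge2$ we prove the following iteration complexities.

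| Eigenvalue estimate | Worst-case iterations |
|---|---|
| Exact, Gerschgorin, E-matrix, or any in between | $\Theta(\epsilon^{-2-\gamma})$ |
| Any of these, lowered by $\tau\rho$ with $0\le\tau\le1$ | $\Theta\big(\epsilon^{-2}/(\tau+\epsilon^\gamma)\big)$ |
| Mori–Kokame | $\Theta(\epsilon^{-2})$ |

Here the interval Hessian is exact, and $\rho$ is the spectral radius of its width matrix. The results cover fixed and adaptive box sizes. The first row exceeds the order $\epsilon^{-2}$ of the examples with bounded Hessians in [5, 6], although our Hessians are also globally Lipschitz. The last row rests on a sharp inequality for interval Hessians (Theorem 1), which does not involve any algorithm and which we believe is new.

Section 2 fixes the notation. Section 3 presents the eigenvalue bounds, Theorem 1 and the algorithm. Section 4 proves the upper bounds, Section 5 constructs the matching examples, and Section 6 concludes. The appendix proves Theorem 1.

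## 2. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, and $f_{ij}=\partial_i\partial_jf$. The iterates are $x_k$, and $g_k=\nabla f(x_k)$. A *box* with center $y$ and width $\delta$ is the set $X=y+[-\delta/2,\delta/2]^n$.

The *interval Hessian* of $f$ on $X$ is $[\underline A,\overline A]$, where $\underline A_{ij}=\min_Xf_{ij}$ and $\overline A_{ij}=\max_Xf_{ij}$. This is the exact enclosure, denoted $[\nabla^2f]^*$ in [13]. Its *width matrix* is $W=\overline A-\underline A$, and $\rho$ is the spectral radius of $W$. A matrix bounded entrywise in absolute value by $W$ has norm at most $\rho$. Hence

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\rho\qquad\text{for all }x,x'\in X.\tag{2.1}$$

## 3. Methodology

### 3.1. $\alpha$ Calculation Methods

Let $\lambda_{\rm ex}=\min_{x\in X}\lambda_{\min}(\nabla^2f(x))$. The three lower bounds on $\lambda_{\rm ex}$ used in [13] are the Gerschgorin [2], E-matrix [3, 16] and Mori–Kokame [14] bounds:

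$$
\begin{aligned}
\lambda_{\rm GGN}&=\min_i\Big(\underline A_{ii}-\sum_{j\ne i}\max\{|\underline A_{ij}|,|\overline A_{ij}|\}\Big),\\
\lambda_{\rm EM}&=\lambda_{\min}(\underline A+W/2)-\rho/2,\\
\lambda_{\rm MK}&=\lambda_{\min}(\underline A)-\rho .
\end{aligned}
$$

In the E-matrix formula we take $E$ to be the diagonal part of the radius matrix. This choice reproduces the value $-1332.92$ reported in [13, Section 3.3.2]. Weyl's inequality gives $\lambda_{\rm MK}\le\lambda_{\rm EM}$.

We call an estimate $\hat\lambda$ *tight* if it always satisfies

$$\min\{\lambda_{\rm GGN},\lambda_{\rm EM}\}\le\hat\lambda\le\lambda_{\rm ex}.$$

This includes Hertz's exact minimum eigenvalue of the interval matrix [12], and every improvement of GGN or EM. When $\|\nabla^2f\|\le L_g$, we call an estimate *valid* if $-3nL_g\le\hat\lambda\le\lambda_{\rm ex}$. Since the interval endpoints lie in $[-L_g,L_g]$, we have $\rho\le2nL_g$, and MK and all tight estimates are valid.

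### 3.2. The Slack of the Mori–Kokame Bound

As an illustration, consider the $2\times2$ interval matrix with zero diagonal and off-diagonal entry $[0,1]$. Its minimum eigenvalue is $-1$, and so is its MK bound. However, it is not an interval Hessian, because $f_{11}=f_{22}=0$ forces $f_{12}$ to be constant. The next theorem shows that this obstruction is general.

**Theorem 1.** *Let $\nabla^2f$ be $L_H$-Lipschitz on a box $X$ of width $\delta$, and suppose that $\rho>0$. Let $m$ be the least nonnegative integer with $2^m\ge12nL_H\delta/\rho$. Then every symmetric $A\in[\underline A,\overline A]$ satisfies*

$$\lambda_{\min}(A)-\lambda_{\rm MK}\ \ge\ \frac{\rho}{68\,n(n+m)}.\tag{3.1}$$

*Both terms in the denominator are needed. With $A$ the Hessian at the center, (3.1) is attained up to an absolute constant by a family with $n\to\infty$ and $m=\mathcal O(\log n)$, and for every even $n$ by a family with $m\to\infty$.*

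*Proof.* See Appendix A. ∎

### 3.3. Algorithm Structure

The parameters are $c_1>0$, $\gamma\in(0,1]$, $\eta\in(0,1/2]$, $\nu\in(0,1)$, $0<\delta_{\min}\le\delta_{\max}$ and $\tau\in[0,1]$.

**Algorithm 1.** For $k=0,1,2,\dots$:

1. If $\|g_k\|<\epsilon$, stop.
2. If $k=0$ or $x_k$ is outside the current box, form a new box with center $y=x_k$ and width $\delta\in[\delta_{\min},\delta_{\max}]$. Compute $\hat\lambda$ and $\rho$ on it, and set
$$2\alpha=\max\{0,-\hat\lambda+\tau\rho\},\qquad \sigma=2\alpha+c_1\|g_k\|^\gamma,\qquad B=\nabla^2f(y)+\sigma I .$$
3. Set $p_k=-B^{-1}g_k$. Let $\theta_k$ be the largest $\theta\in\{1,\nu,\nu^2,\dots\}$ with
$$f(x_k+\theta p_k)\le f(x_k)+\eta\theta g_k^\top p_k,$$
and set $x_{k+1}=x_k+\theta_kp_k$.

The width may be any deterministic function of the iterates so far, their function values and gradients, and the matrices computed for earlier boxes. Taking $\gamma=1$ and $\tau=0$ gives INTHOP:F, INTHOP:A1 and INTHOP:A2 with exact interval Hessians. The experiments in [13] confine the adaptive widths to $[0.001,10]$.

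We write $N$ for the number of steps and $N_H$ for the number of boxes.

## 4. Global Complexity

We first bound the number of boxes and describe when backtracking occurs. We then count the steps taken in one box and sum over the boxes.

**Assumption 1.** *The function $f$ is twice continuously differentiable, $\|\nabla^2f\|\le L_g$, the Hessian is $L_H$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le F$.*

In Sections 4 and 5, the constant $C$ and all asymptotic notation may depend on $n$, $L_g$, $L_H$, $F$ and the parameters other than $\tau$. They do not depend on $f$, $\epsilon$, $\tau$ or the box. We take $\epsilon\le1/3$, put $\Lambda=\ln(1/\epsilon)$, and assume that the estimate is valid. We work with an arbitrary finite initial part of the run, so termination is a consequence of the bounds.

The method is monotone, so $\|g_k\|\le G:=\sqrt{2L_gF}$. Therefore $\|B\|\le C$ for every box. The smallest eigenvalue $\mu=\lambda_{\min}(B)$ satisfies

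$$\mu\ \ge\ \big(\lambda_{\min}(\nabla^2f(y))-\hat\lambda\big)+\tau\rho+c_1\epsilon^\gamma ,\tag{4.1}$$

where the first term is nonnegative. In particular, $\mu\ge c_1\epsilon$. For a step, we write

$$s_k=\theta_kp_k,\qquad r_k=\|s_k\|,\qquad d_k=-g_k^\top s_k,$$

and we drop the index when convenient. The Armijo condition gives $\sum_kd_k\le F/\eta$. From $d=\theta g^\top B^{-1}g$ we obtain

$$\mu r^2\le s^\top Bs=\theta d,\qquad d\ge\theta\epsilon^2/C.\tag{4.2}$$

**Lemma 1.** $N_H\le C\epsilon^{-1-\gamma/2}$.

*Proof.* By (4.2), $d^2\ge\theta d\epsilon^2/C\ge\mu r^2\epsilon^2/C$. Thus (4.1) gives $r\le C\epsilon^{-1-\gamma/2}d$, and so $\sum_kr_k\le C\epsilon^{-1-\gamma/2}$. Leaving a box from its center requires a path of length at least $\delta_{\min}/2$. ∎

For each box, define

$$K=\frac{(\sigma+\rho)^2}{\mu},\qquad \kappa=\begin{cases}\rho/\mu&\text{if }\sigma\le2\rho,\\0&\text{otherwise.}\end{cases}$$

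Call a step *regular* if $\theta\ge\nu/(2(1+\kappa))$.

**Lemma 2.** *A step that is not regular satisfies $r^3\ge d/C$ and $r\ge(\sigma-\rho)/C$.*

*Proof.* Here $\theta<1$, so the trial step $s/\nu$ was rejected. By Taylor's theorem,

$$-\frac{\eta d}{\nu}<-\frac d\nu+\frac{s^\top\nabla^2f(x_k)s}{2\nu^2}+\frac{L_Hr^3}{6\nu^3}.$$

The point $x_k$ lies in the box. Hence (2.1) and (4.2) give $s^\top\nabla^2f(x_k)s\le\theta d+(\rho-\sigma)r^2$. Using $\eta\le1/2$, we get

$$\nu d<\theta d+(\rho-\sigma)r^2+\frac{L_Hr^3}{3\nu}.$$

Since $\theta\le\nu$, this implies $r>3\nu(\sigma-\rho)/L_H$. Also, $(\rho-\sigma)r^2\le\kappa\theta d$ in both cases of the definition of $\kappa$. As $(1+\kappa)\theta<\nu/2$, it follows that $L_Hr^3/(3\nu)>\nu d/2$. ∎

The *inner steps* of a box are all the steps made with its matrix except the last. They are consecutive, and both endpoints of each lie in the box and have gradient norm in $[\epsilon,G]$. Let $D$ be the sum of $d_k$ over these steps.

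**Lemma 3.** *The inner steps of a box satisfy $\sum_k\theta_k\le C\Lambda+KD/\epsilon^2$.*

*Proof.* Integrating the Hessian along the step gives $g_{k+1}=g_k+(\nabla^2f(y)+E)s$, where $\|E\|\le\rho$ by (2.1). Since $Bs=-\theta g_k$,

$$g_{k+1}=(1-\theta)g_k+\theta\,(E-\sigma I)\frac s\theta .$$

Convexity of the squared norm and (4.2) yield $\|g_{k+1}\|^2\le(1-\theta)\|g_k\|^2+Kd$. Therefore

$$\ln\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\le-\theta+\frac{Kd}{\epsilon^2}.$$

The sum of the left sides is at least $-2\ln(G/\epsilon)$. ∎

**Lemma 4.** *Let $\omega=1+\kappa^{3/2}\epsilon^{1/2}$. The number of inner steps of a box is at most*

$$C\left[\epsilon^{-1/3}\Lambda+\frac{\omega D}{\epsilon^2}+\min\Big\{\frac{\kappa D}{\epsilon^2},\ \kappa\Lambda+\frac{\rho\kappa^2D}{\epsilon^2}\Big\}\right].\tag{4.3}$$

*Proof.* By (4.2), there are at most $C(1+\kappa)D/\epsilon^2$ regular inner steps. This suffices if $\kappa\le1$. If $\kappa>1$, then $\sigma\le2\rho$ and $K\le9\rho\kappa$, so Lemma 3 gives the alternative bound $C\kappa(\Lambda+\rho\kappa D/\epsilon^2)$.

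At most $\omega D/\epsilon^2$ inner steps have $d>\epsilon^2/\omega$. Consider one of the remaining steps that is not regular. By (4.2) and Lemma 2,

$$\theta\ge\frac{\mu r^2}{d}\ge\frac{\mu}{Cd^{1/3}}\ge\frac{\mu\omega^{1/3}}{C\epsilon^{2/3}}\ge\frac{\epsilon^{1/3}}{C}.\tag{4.4}$$

We claim that also $K\le C\omega\theta$. If $\sigma\le2\rho$, then $K\le9\rho^2/\mu$, and (4.4) gives

$$K/\theta\le C\kappa^2\epsilon^{2/3}\omega^{-1/3}\le C\omega,$$

because $\kappa^2\epsilon^{2/3}\le\omega^{4/3}$. If $\sigma>2\rho$, then Lemma 2 gives $r\ge\sigma/C$, so $\theta\ge\mu r^2/d\ge\mu\sigma^2/(C\epsilon^2)$. Hence $K/\theta\le C\epsilon^2/\mu^2\le C$. This proves the claim.

Each such step therefore has $\theta\ge\max\{\epsilon^{1/3},K/\omega\}/C$. By Lemma 3, there are at most $C(\epsilon^{-1/3}\Lambda+\omega D/\epsilon^2)$ of them. ∎

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) For every valid estimate, $N\le C\epsilon^{-2}/(\tau+\epsilon^\gamma)$.*

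*(b) For the MK estimate, $N\le C\epsilon^{-2}$, even when $\tau=0$.*

*Proof.* We sum (4.3) over the boxes and add one last step per box. By Lemma 1, the last steps and the terms $\epsilon^{-1/3}\Lambda$ contribute at most $C\epsilon^{-11/6}\Lambda\le C\epsilon^{-2}$. The quantities $D$ sum to at most $F/\eta$.

(a) By (4.1) and $\rho\le C$, we have $\kappa(\tau+\epsilon^\gamma)\le C$. In particular $\kappa\epsilon\le C$, so $\omega\le C(1+\kappa)$. The first entry of the minimum in (4.3) gives the result.

(b) If $\rho=0$, then $\kappa=0$. Otherwise, Theorem 1 and (4.1) give

$$\kappa\le68n(n+m)\le C\ln(3+1/\rho).$$

Since $\rho\le C$, it follows that $\rho\kappa^2\le C$. We also have $\kappa\le C\Lambda$. For $\rho\ge\epsilon$ this follows from the display, and for $\rho<\epsilon$ it follows from $\mu\ge c_1\epsilon$. Hence $\omega\le C$ and $\kappa\Lambda\le C\epsilon^{-1/3}\Lambda$. The second entry of the minimum gives the result. ∎

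**Remark 1.** Part (a) uses only (2.1), (4.1), and uniform bounds on $\rho$ and $\sigma$. It therefore also holds for enclosures computed by interval arithmetic, provided their endpoints stay bounded. For EM, taking $\tau>0$ requires no extra computation, since it only replaces $\rho/2$ by $(1/2+\tau)\rho$.

## 5. Worst-Case Test Problems

We now show that Theorem 2 is sharp. As in [5, 6], the objective is built along the path of the iterates.

**Theorem 3.** *Fix $n\ge2$, positive constants $L_g,L_H,F$, the parameters other than $\tau$, and a width rule. For all sufficiently small $\epsilon$ and all $\tau\in[0,1]$, the following statements hold.*

*(a) For every valid estimate, some $C^\infty$ function satisfying Assumption 1 requires $N\ge\epsilon^{-2}/C$.*

*(b) For every tight estimate, some $C^\infty$ function satisfying Assumption 1 requires $N\ge\epsilon^{-2}/\big(C(\tau+\epsilon^\gamma)\big)$.*

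For (b), we place the most negative curvature of a box at its center. A tight shift then leaves $B$ almost singular in one direction. Further along the box, the curvature in that direction is positive. The iterates oscillate there, and the line search reduces every step to a small fraction of its length. The rest of this section gives the proof.

### 5.1. Reductions and the Base Function

It suffices to treat $n=2$. Adding variables on which $f$ does not depend changes neither the iterates nor the eigenvalue bounds computed below.

Our functions will have values, second derivatives and third derivatives bounded by a constant that depends only on $\delta_{\min}$. Multiplying by a small constant $b>0$ then meets any prescribed $L_g,L_H,F$. The run on $bf$ with tolerance $b\epsilon$ is a run on $f$ with tolerance $\epsilon$, with $c_1$ replaced by $c_1b^{\gamma-1}$ and with the estimate and width rule rescaled. Thus no generality is lost.

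Start at the origin, and use the rotated coordinates

$$w=(x^{(1)}-x^{(2)})/\sqrt2,\qquad v=(x^{(1)}+x^{(2)})/\sqrt2,$$

in this order. We call $\{v=0\}$ the *axis*. A box with center $(w_0,v_0)$ becomes the set $|w-w_0|+|v-v_0|\le\delta/\sqrt2$. Put $\ell=\delta_{\min}/10$, so that $\delta/\sqrt2>7\ell$.

Fix a smooth compactly supported function $q$ with $q(t)=t$ on $[-2,2]$. Fix a smooth $\phi_0$ supported in $[2\ell,3\ell]$, odd about the midpoint, with $\max|\phi_0''|=1$. Thus $\phi_0''$ takes both values $\pm1$. The base function is

$$f^0(w,v)=-q(\epsilon w)+\phi_0(v).$$

On the axis with $|w|\le2/\epsilon$, its gradient is $(-\epsilon,0)$ and its Hessian is zero. Every box centered there has $\lambda_{\rm ex}\le-1$, so $B=\sigma I$ with $\sigma\ge1$. Each step moves along the axis by at most $\epsilon$. This proves (a).

For (b), define $Q(f)=|f_{vv}|+2|f_{vw}|+|f_{ww}|$. We will add to $f^0$ terms supported in $|v|\le\ell$, keeping $Q(f)\le1$ on the strip $|w|\le2/\epsilon$.

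**Lemma 5.** *For such an $f$, every box in the strip whose center has $|v|\le\ell$ has the same interval Hessian, with all entries equal to $[-1/2,1/2]$. On such a box, every tight estimate gives $2\alpha=1+2\tau$.*

*Proof.* In the original coordinates, the Hessian entries are $(f_{vv}\pm2f_{vw}+f_{ww})/2$ and $(f_{vv}-f_{ww})/2$. They lie in $[-1/2,1/2]$. The box contains points with $\phi_0''=\pm1$, where all four entries equal $\pm1/2$. Hence $\rho=2$ and $\lambda_{\rm GGN}=\lambda_{\rm EM}=\lambda_{\rm ex}=-1$. ∎

### 5.2. Building Blocks

**Lemma 6 (ridge).** *There is a smooth $f^R$, supported in $[-\ell,\ell]^2$, such that $Q(f^R)\le1$, the value and gradient of $f^R$ vanish on the axis, and $\nabla^2f^R(0,0)=\operatorname{diag}(0,-1)$.*

*Proof.* There is an even smooth $u$, supported in $[-1,1]$, with

$$u(0)=1,\qquad |u(t)|\le1-t^2\ \text{ on }[-1,1],\qquad\int_0^1u\,dt=\int_0^1tu\,dt=0 .$$

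To obtain it, multiply $1-t^2$ by a sufficiently narrow even bump at $0$. Then cancel the two small moments by an even correction supported in $1/4\le|t|\le1/2$.

For $0<h\le\ell$, let $\psi''(v)=u(v/h)$ and $\psi(0)=\psi'(0)=0$. Then $\psi$ is supported in $[-h,h]$, with $|\psi'|\le|v|$ and $|\psi|\le v^2/2$.

Take a smooth $b:\mathbb R\to[0,1]$ supported in $[-\ell,\ell]$ with $b(0)=1$, and let $M=\max|b''|$. Since $1-b\ge0$, Taylor's theorem gives Glaeser's inequality $(b')^2\le2M(1-b)$.

Set $f^R=-b(w)\psi(v)$. For $|v|\le h$, write $Y=1-b$ and $Z=v^2/h^2$, both in $[0,1]$. Then

$$
\begin{aligned}
Q(f^R)&\le(1-Y)(1-Z)+2\sqrt{2MY}\,|v|+Mv^2/2\\
&\le1-\frac{Y+Z}2+\frac Y2+\frac92Mv^2 .
\end{aligned}
$$

This is at most $1$ if we choose $h^2\le1/(9M)$. The other properties are immediate. ∎

**Channel.** For $R\ge7\ell$, put $f^C=a\,\beta(w)\phi(v)$. Here $\phi$ is smooth, supported in $[-\ell,\ell]$, and equal to $v^2/2$ for $|v|\le\ell/2$. The smooth cutoff $\beta$ equals $1$ on $[3\ell,R+\ell]$, is supported in $[2\ell,R+2\ell]$, and has derivative bounds depending only on $\ell$. Fix $a_0\in(0,1]$, depending only on $\ell$, such that $Q(f^C)\le1/2$ for $0<a\le a_0$.

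We call $[3\ell,R+\ell]\times[-\ell/2,\ell/2]$ the *core*. On it, $f^0+f^C=-\epsilon w+av^2/2$. Suppose that $B=\operatorname{diag}(b_1,b_2)$, and put $P=\epsilon^2/b_1$ and $V=a^2v^2/b_2$. The trial point from $(w,v)$ is

$$\big(w+\theta\epsilon/b_1,\ (1-\theta a/b_2)v\big).\tag{5.1}$$

If both points are in the core, the Armijo condition is equivalent to

$$\frac{\theta a}{2b_2}V\le(1-\eta)(P+V).\tag{5.2}$$

**Kick.** Fix a smooth $\chi$ that is supported in $[-1/4,1/4]$ and equals $1$ near $0$. A kick of size $e$ at $(w_0,v_0)$ is the function

$$e\,(v-v_0)\,\chi\Big(\frac{w-w_0}\epsilon\Big)\chi\Big(\frac{v-v_0}\epsilon\Big).$$

At $(w_0,v_0)$, it has value zero and gradient $(0,e)$. We only use $e=\mathcal O(\epsilon^3)$, so its derivatives up to order three are $\mathcal O(\epsilon)$. Kicks with disjoint supports inside the core therefore preserve $Q\le1$.

### 5.3. The Slow Cycle

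Define $\xi>0$ by $(1-\eta)(1+\xi)=\nu^{-1/2}$, and put

$$\mu=2\tau+c_1\epsilon^\gamma,\qquad\mu_0=\nu a_0\min\{1,\xi\}/4 .$$

If $\mu>\mu_0$, then (b) follows from (a). So assume $\mu\le\mu_0$. Choose $\theta_*\in\{\nu,\nu^2,\dots\}$ such that $a:=2\mu/\theta_*$ lies in $(\nu a_0,a_0]$. Set

$$v_*=\frac\epsilon a\sqrt{\frac{\mu}{\xi(1+\mu)}},\qquad\zeta=1-\frac a\mu,\qquad J=\lceil2\log_2(1/\epsilon)\rceil,\qquad v_1=\frac{v_*}{\zeta^J}.$$

Then $|\zeta|\ge a/(2\mu)\ge2$, so $v_1=\mathcal O(\epsilon^3)$.

A cycle starts at a new center on the axis. We translate $w$ so that this center is the origin, and ignore the resulting additive constant in $f$. We assume inductively that:

- all terms added earlier are supported in $w<-\ell$;
- all earlier centers, and all earlier trial points off the axis, have $w<-\ell$;
- all earlier trial points have $w\le0$.

These conditions hold at $x_0$. Let $\delta$ be the width chosen at this center. Add a ridge at the center and a channel with $R=\delta/\sqrt2$. By Lemmas 5 and 6, this changes neither the earlier run nor $\delta$. The new matrix is

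$$B=\operatorname{diag}(1+\mu,\ \mu).$$

*Phase 1: starting the oscillation.* On the axis, $f=-\epsilon w$ and $\nabla f=(-\epsilon,0)$, so the method takes unit steps along it. At the first iterate with $w\ge4\ell$, add a kick of size $-\mu v_1$. The unit step then leads to $v=v_1$. It is accepted because, for small $\epsilon$,

$$P-av_1^2/2\ge\eta(P+\mu v_1^2).$$

Whenever $|v|\le v_*/|\zeta|$, we have $V\le P/(\xi\zeta^2)$. The left side of (5.2) at $\theta=1$ is then at most $2\mu P/(a\xi)\le P/2$. Thus the next $J$ steps are unit steps, and each multiplies $v$ by $\zeta$. They end at $v=v_*$ and $w=4\ell+o(1)$.

*Phase 2: slow progress.* At $|v|=v_*$ we have $P=\xi V$, so (5.2) reads $\theta\le\nu^{-1/2}\theta_*$. The line search therefore returns exactly $\theta_*$, and (5.1) sends $v$ to $-v$. All trial points are in the core, since they satisfy $w\le R+\epsilon$ and

$$|v|\le av_*/\mu=\mathcal O(\epsilon/\sqrt\mu)=\mathcal O(\sqrt\epsilon).$$

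Each step increases $w$ by at most $\theta_*\epsilon\le2\mu\epsilon/(\nu a_0)$. The box is left only when $w>R-v_*\ge7\ell-o(1)$. This phase therefore takes at least

$$\frac{\ell\nu a_0}{\mu\epsilon}\tag{5.3}$$

steps.

*Phase 3: returning to the axis.* The next center has $w=R+o(1)$ and $|v|=v_*$, so it lies in the core. By Lemma 5, its matrix is $\operatorname{diag}(b_1,b_1+a)$ with $1\le b_1\le2$. Now (5.2) holds at $\theta=1$, and each step multiplies $v$ by a number in $(0,1-a/3]$.

After $\mathcal O(\Lambda)$ steps, and at least three, we reach an iterate with $|v|\le\epsilon^3$. Add a kick of size $b_1v$ there. The unit step lands on the axis. It is accepted because

$$P+av^2/2\ge\eta\big(P+(b_1+a)v^2\big).$$

These steps cover a distance $o(1)$, so they remain in the core and in the current box. The method then takes unit steps along the axis until it leaves this box.

*Consistency.* Unit steps advance $w$ by between $\epsilon/2$ and $\epsilon$, and each kick is entered and left by a unit step. The three steps before the second kick place its support beyond all the trial points of Phase 2. Hence the support of a kick contains no center, and no trial point other than its own iterate. The kicks have no effect beyond the ones described.

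The final center lies on the axis, with $R+6\ell\le w\le2\delta_{\max}$. The inductive conditions thus hold again. At every iterate, $\partial_wf=-\epsilon$, so the method has not stopped.

We repeat the cycle $\lfloor1/(2\delta_{\max}\epsilon)\rfloor$ times. All the boxes involved lie in the strip $|w|\le2/\epsilon$ of the untranslated coordinates. The ridges and channels have mutually disjoint supports, and so do the kicks. This gives $Q(f)\le1$ on the strip, as well as the uniform bounds promised in Section 5.1. By (5.3), $N\ge1/(C\mu\epsilon^2)$, which proves Theorem 3. ∎

## 6. Conclusion

We determined the worst-case iteration complexity of INTHOP for each of its eigenvalue bounds. The deciding quantity is the smallest eigenvalue of the reused matrix, relative to the variation of the Hessian over the box. Tight bounds can make this ratio as small as $\epsilon^\gamma$, which costs a factor $\epsilon^{-\gamma}$ against steepest descent. In fixed dimension, the Mori–Kokame bound keeps the ratio at least of order $1/\log(1/\epsilon)$ and loses nothing in the order of the complexity. Any fixed $\tau>0$ gives the other bounds the same order $\epsilon^{-2}$.

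Theorems 1, 2(b) and 3 concern exact interval Hessians, and the limits on the box widths are independent of $\epsilon$. The slow functions depend on $\epsilon$ and on the parameters, so they do not contradict the benchmark results in [13]. We have not determined the sharp order of the number of Hessian evaluations, for which Lemma 1 gives only an upper bound.

## Appendix A. Proofs

This appendix proves Theorem 1. Two classical ideas lie behind it. First, a symmetric nonnegative matrix has an eigenvalue near minus its spectral radius only if it has a nearly bipartite part (compare [8]). Second, pure second derivatives do not control mixed ones in the supremum norm [7], although they do so up to a logarithm under extra smoothness. The link between the two is the following triangle inequality for widths.

**Lemma 7.** *For $i\ne j$ and every integer $m\ge0$,*

$$W_{ij}\le m(W_{ii}+W_{jj})+\sum_{l\ne i,j}\min\{W_{il},W_{jl}\}+3L_H\delta\,2^{-m}.\tag{A.1}$$

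*Proof.* Let $S\subset X$ be a square of side $h$ with edges along the coordinate vectors $e_i,e_j$. Let $M(S)$ be the mean of $f_{ij}$ over $S$. Write $\Delta_l^t$ for the difference operator with increment $te_l$. If $z$ is the lower corner of $S$, then $h^2M(S)=\Delta_i^h\Delta_j^hf(z)$. For any index $l$ with $S+te_l\subset X$, it follows that

$$h^2\big(M(S+te_l)-M(S)\big)=\int_0^h\!\!\int_0^t\Delta_j^hf_{il}(z+ae_i+be_l)\,db\,da .$$

The integrand is at most $W_{il}$ in absolute value. Exchanging the roles of $i$ and $j$, we obtain

$$|M(S+te_l)-M(S)|\le\frac{|t|}h\min\{W_{il},W_{jl}\}.\tag{A.2}$$

Split a square into four equal squares. By (A.2) with $l=i$ and $l=j$, the mean over one part differs from the other three means by at most $W_{ii}$, $W_{jj}$ and $W_{ii}+W_{jj}$. It therefore differs from the mean over the whole square by at most $(W_{ii}+W_{jj})/2$.

Let $S_x$ be the full $(i,j)$ cross-section of $X$ through $x$. Subdividing it $m$ times toward $x$ gives

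$$|f_{ij}(x)-M(S_x)|\le\frac m2(W_{ii}+W_{jj})+\sqrt2\,L_H\delta\,2^{-m}.$$

Any two full cross-sections differ by a translation of at most $\delta$ in each direction $l\ne i,j$. Applying (A.2) with $h=\delta$ proves (A.1). ∎

**Proof of the slack bound.** Write $A=\underline A+U$, where $0\le U\le W$ entrywise. Take a unit eigenvector for $\lambda_{\min}(U)$ and write it as $p-q$, where $p,q\ge0$ have disjoint supports. Then

$$\lambda_{\min}(A)-\lambda_{\rm MK}\ge\rho+\lambda_{\min}(U)\ge\rho-2p^\top Wq=:e .$$

The vector $u=p+q$ has norm one, so $u^\top Wu\le\rho$. This gives

$$p^\top Wp+q^\top Wq\le e.\tag{A.3}$$

Put $a=Wp-\rho q$ and $b=Wq-\rho p$. Expanding the squares, we find

$$\|a\|^2+\|b\|^2\le2\rho^2-4\rho\,p^\top Wq=2\rho e .$$

For each $l$, either $q_l=0$ and $(Wp)_l=a_l$, or $p_l=0$ and $(Wq)_l=b_l$. Hence

$$\sum_l\min\{(Wp)_l,(Wq)_l\}\le\sqrt{2n\rho e}.\tag{A.4}$$

Obtain $p',q'$ from $p,q$ by setting to zero all entries below $1/(4\sqrt n)$. Then $\|u-p'-q'\|\le1/4$. By the Cauchy–Schwarz inequality,

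$$2p^\top Wq-2p'^\top Wq'\le2\rho\big(\|p-p'\|\|q\|+\|p\|\|q-q'\|\big)\le\rho/2 .$$

Thus $2p'^\top Wq'\ge\rho/2-e$.

Now multiply (A.1) by $2p'_iq'_j$ and sum over $i,j$. Only pairs with $i\ne j$ occur. We bound the three resulting terms in turn.

1. We have $p'_i\le4\sqrt n\,p_i^2$ and $\|q'\|_1\le\sqrt n$, and likewise with $p$ and $q$ exchanged. By (A.3), the first term is at most $8mne$.
2. For each $l$, the sum $\sum_{i,j}p_iq_j\min\{W_{il},W_{jl}\}$ is at most $\sqrt n\min\{(Wp)_l,(Wq)_l\}$. By (A.4), the second term is at most $2n\sqrt{2\rho e}\le\rho/8+16n^2e$.
3. We have $2\|p\|_1\|q\|_1\le\|u\|_1^2/2\le n/2$. By the choice of $m$, the third term is at most $\rho/8$.

Combining these bounds gives

$$\rho/4\le(1+8mn+16n^2)e\le17n(n+m)e,$$

which proves (3.1). ∎

**Proof of sharpness.** Take $X=[-1,1]^n$. Adding a quadratic changes neither $W$ nor $L_H$, and it can make $\underline A=0$. The slack at the center then equals $\rho+\lambda_{\min}(U)$, where $U=\nabla^2f(0)-\underline A$ is also unchanged by the addition.

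Both examples have variables $x_1,\dots,x_k,y_1,\dots,y_k$ such that every $f_{x_iy_j}$ has range $[-1,0]$ and vanishes at the center. The $(x,y)$ blocks of $W$ and $U$ then consist of ones. In particular, $\rho\ge k$. We test $U$ on the unit vector that equals $(2k)^{-1/2}$ on the $x_i$, equals $-(2k)^{-1/2}$ on the $y_j$, and is zero elsewhere.

*The term $n^2$.* Let $n=3k$ with $k$ large, and call the last $k$ variables $z$. There are $k^2$ vectors $\zeta_{ij}\in\{\pm1\}^k$ whose pairwise inner products are at most $k/2$. Indeed, by Hoeffding's inequality [11], a random choice fails with probability at most $k^4\exp(-k/8)<1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and zero on $(-\infty,3/4]$, with $\chi(1)=1$. Put

$$f=-\sum_{i,j}x_iy_j\,\chi(\zeta_{ij}^\top z/k).$$

The sum of two of the vectors $\zeta_{ij}$ has $\ell_1$ norm at most $3k/2$. So at each point of $X$, at most one argument of $\chi$ exceeds $3/4$. The $(x,x)$ and $(y,y)$ blocks of $W$ vanish. Its $(x,z)$ and $(y,z)$ entries are $\mathcal O(1/k)$, and its $(z,z)$ entries are $\mathcal O(1/k^2)$. Comparing block norms gives, for an absolute constant $C$,

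$$\rho\le\lambda_{\max}\begin{pmatrix}k&C\\C&C/k\end{pmatrix}=k+\mathcal O(1/k).$$

The test vector gives $\lambda_{\min}(U)\le-k$. The slack is therefore $\mathcal O(1/k)=\mathcal O(\rho/n^2)$. Since $L_H$ is at most polynomial in $n$, we have $m=\mathcal O(\log n)$.

*The term $nm$.* Let $n=2k$, let $J\ge n$ be an integer, and put $h=1/n$ and $c_j=(2j-1)h$. Take a smooth $b:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $[-1,1]$. Define

$$S_l(t)=\int_{-\infty}^tb(2^lt'/h)\,dt',\qquad\varphi(s,t)=-\frac1J\sum_{l=1}^JS_l(s)S_l(t),$$

$$f=\sum_{i,j}\varphi(x_i-c_j,\ y_j-c_i).$$

The mixed derivative $\varphi_{st}$ lies in $[-1,0]$, equals $-1$ at the origin, and vanishes unless $|s|,|t|<h$. So $f_{x_iy_j}$ has the required properties.

We have $|S_l|\le2h2^{-l}$ and $|S_l''|=\mathcal O(2^l/h)$. The functions $S_l''$ are nonzero on disjoint subsets of $(-h,h)$. Hence $\varphi_{ss}=\mathcal O(1/J)$, and it vanishes for $|s|\ge h$. The analogous statement holds for $\varphi_{tt}$.

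The intervals $(c_j-h,c_j+h)$ are disjoint, so the diagonal entries of $W$ are $\mathcal O(1/J)$. All other entries outside the $(x,y)$ blocks vanish. Thus $\rho\le k+\mathcal O(1/J)$ and $\lambda_{\min}(U)\le-k+\mathcal O(1/J)$, so the slack is $\mathcal O(\rho/(nJ))$.

Finally, $L_H\le n^{\mathcal O(1)}2^J$, so $n+m=\mathcal O(J)$, and (3.1) is attained up to an absolute constant. By (3.1) itself, $m\to\infty$ as $J\to\infty$. ∎
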